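\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Crit}{Crit}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{On Degenerate Saddles and the Convergence of\\ Gradient Descent for Large Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above a critical step-size $\eta_E$, gradient descent on a linear network almost never converges to a global minimum. This does not show that it fails to converge: with three or more layers the loss has saddles with zero Hessian, and no step-size makes them linearly unstable. For full-rank data, we prove that these saddles attract only a null set, at every depth, width and step-size. It follows that almost no trajectory has any limit once the step-size exceeds $\kappa_h\eta_E$, where $\kappa_h<1.89$ tends to one as the depth $h$ grows. For whitened inputs, and for networks with a layer of width one, the threshold is exactly $\eta_E$. For small constant steps, the same method proves the conjectured almost sure convergence to a global minimum in two cases: a layer of width one at any depth, and three layers of any widths with generic data. The main tool is an avoidance theorem for degenerate critical points of analytic functions, based on volume instead of stable manifolds.
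\end{abstract}

\section{Introduction}
The usual way to show that gradient descent avoids a critical point $\theta^*$ of a loss $L$ is to linearize. The map $G(\theta)=\theta-\eta\nabla L(\theta)$ has derivative
\[
DG(\theta^*)=I-\eta H(\theta^*),
\]
where $H$ is the Hessian. Under a mild condition on $G$, the critical points at which this matrix has an eigenvalue of modulus greater than one attract only a null set \cite{lee,ahn,musat}. Cr\u aciun and Ghoshdastidar \cite{cg} applied this to linear networks with the quadratic loss. Their main theorem gives a constant $\eta_E$ such that, for $\eta>\eta_E$, almost no trajectory converges to a global minimum. Fang, Calhoun and Bi \cite{fang} have since computed the best such constant for networks without a bottleneck.

With three or more layers, the loss also has saddles at which $H=0$. There $DG=I$ for every $\eta$, and linearization says nothing. A point of this kind can attract an open set however large the step is: for $L(x)=x^3$, all of $(0,1/(3\eta))$ converges to the origin. The following question therefore remains.

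\medskip
\textbf{Is there a step-size beyond which almost no trajectory of gradient descent has any limit?}
\medskip

The introduction of \cite{cg} announces a positive answer, but the theorem proved there, like that of \cite{fang}, covers only limits that are global minima. Degenerate saddles are also the obstacle at small step-sizes. Convergence to a global minimum from almost every initialization is known for two layers. For deeper networks it was conjectured in \cite{chitour,bah} for gradient flow, and by Nguegnang, Rauhut and Terstiege \cite{nrt} for gradient descent.

We answer the question for linear networks with $h\ge3$ layers and full-rank data. \textbf{If $\eta>\kappa_h\eta_E$, where $\kappa_h=h/(h-1)^{1-1/h}$, then the initializations from which gradient descent converges form a null set.} Here and below $\eta_E$ denotes the optimal threshold for global minima. Hence $\kappa_h$ cannot be replaced by a number below one.

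\subsection{Technical Contributions}
\begin{enumerate}
\item We introduce \emph{almost harmonic} critical points and prove an avoidance theorem for them, valid for all analytic losses (Theorem~\ref{thm:avoid}). It does not need an unstable eigenvalue at the limit.
\item For linear networks, we show that every non-strict saddle that computes the zero map is almost harmonic. With three layers and generic data, every non-strict saddle is (Theorem~\ref{thm:harmonic}). In particular, for every step-size, almost no trajectory converges to a network that computes the zero map (Theorem~\ref{thm:limits}).
\item Our main result, Theorem~\ref{thm:main}, places the threshold for convergence to \emph{any} point between $\eta_E$ and $\kappa_h\eta_E$. It equals $\eta_E$ for whitened inputs. It also equals $\eta_E$ for arbitrary full-rank data if some layer has width one, as in scalar regression.
\item We prove the conjecture of \cite{nrt} for small constant steps when some layer has width one, and when $h=3$ and the data are generic (Corollary~\ref{cor:small}). For complex weights and generic data we prove it for all depths and widths (Theorem~\ref{thm:complex}). The general real case remains open.
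\end{enumerate}

\begin{example}
Let $L(x,y,z)=\frac12(1-xyz)^2$. At a global minimum the largest eigenvalue of $H$ is $x^{-2}+y^{-2}+z^{-2}\ge3$, so $\eta_E=2/3$. The origin is a saddle with $H=0$. At a small distance $\rho$ from it, $H$ has a negative eigenvalue of order $\rho$, while $\tr H=x^2y^2+y^2z^2+z^2x^2$ is at most $\rho^4$. Thus $G$ stretches some direction much faster than it shrinks volume, which is not so for $x^3$. Theorem~\ref{thm:main} shows that almost no trajectory converges when $\eta>2/3$.
\end{example}

\section{Related Work}
We review results on the critical points of linear networks, then results on convergence, and finally the dynamical ideas that we borrow.

\subsection{Analyzing the Loss Landscape}
Linear networks with the quadratic loss have no spurious local minima \cite{baldi,kawaguchi,trager}. Kawaguchi \cite{kawaguchi} observed that saddles without a negative Hessian eigenvalue appear from three layers on. Such saddles compute best low-rank predictors \cite{bah}, and Achour, Malgouyres and Gerchinovitz \cite{achour} characterized them by rank conditions on partial products. Proposition~\ref{prop:structure} and Step~5 of the appendix recover parts of these results in the form we need. Our addition is an inequality for the Hessian on a whole neighborhood of the saddle.

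Mulayoff and Michaeli \cite{mulayoff} bounded the largest Hessian eigenvalue at global minima from below, using the inequality of arithmetic and geometric means; see also \cite{marion}. Fang et al.\ \cite{fang} proved that the bound is attained. Proposition~\ref{prop:sharp} adapts this lower bound, and the factorization used in \cite{fang}, to points with non-zero residual.

\subsection{Optimization using Gradient Descent}
Avoidance of strict saddles was proved by Lee et al.\ \cite{lee}, and avoidance of sharp minima by Ahn et al.\ \cite{ahn}. The hypothesis that these arguments place on $G$ was weakened or verified in \cite{cg,cg2,musat,fang}. Large steps are studied for shallow factorizations in \cite{liang}, and near flat minima in \cite{macdonald}. These works do not treat non-strict saddles.

For deep networks, Nguegnang et al.\ \cite{nrt} show that with small steps almost every trajectory converges to a best predictor of some rank $k\ge0$, which their method cannot determine. For a layer of width one, or for scalar output, almost sure convergence to a global minimum was proved for certain \emph{balanced} initializations \cite{eftekhari,elkabetz}. Balanced points form a null set, so those results and ours are complementary. Luo et al.\ \cite{luo} give global convergence results for a four-layer factorization problem with real or complex Gaussian initialization. Liu \cite{liu} used complex weights to exclude spurious minima of shallow networks.

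\subsection{Gradient Descent and Dynamical Systems}
It is classical that a volume-preserving map cannot carry a set of positive measure towards a compact null set. Rantzer \cite{rantzer} turned such volume arguments into a method for proving statements about almost all trajectories. We also use invariant cones \cite{hps}, the finite-length argument of Absil, Mahony and Andrews \cite{absil}, and the passage from local to global statements of \cite{lee}. In our setting $G$ does shrink volume, and it shrinks it to zero along some trajectories. The new step is Lemma~\ref{lem:summable}, which shows that near the saddles in question such trajectories form a null set.

\section{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_2$ for the operator norm. The positive constants $c,C$ may change from line to line. They may depend on $L$, $\eta$ and the critical point under study, but not on the trajectory or on time.

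\subsection{Gradient Descent}
Let $L\colon\R^d\to\R$ be real analytic, let $\eta>0$, and put $\theta_t=G^t(\theta_0)$. We write $H[\xi]$ for the quadratic form of the Hessian and $\lambda_1\le\dots\le\lambda_d$ for its eigenvalues. Define the functions
\[
g=\norm{\nabla L},\qquad \nu=\max\{0,-\lambda_1\},\qquad S=\lambda_d .
\]
The last is the \emph{sharpness}. We abbreviate $g_t=g(\theta_t)$ and $\nu_t=\nu(\theta_t)$.

\begin{definition}[Critical points and stable sets]
$\Crit(L)$ is the set of critical points and $M$ is the set of global minima. A critical point is \emph{second-order} if $H\succeq0$ there. A second-order critical point outside $M$ is a \emph{non-strict saddle}. The \emph{stable set} $W^s(A)$ consists of the $\theta_0$ for which $\theta_t$ converges to a point of $A$.
\end{definition}

Every limit is a critical point, so $W^s(\Crit(L))$ is the set of all initializations with a convergent trajectory. As in \cite{cg}, we call $G$ \emph{non-singular} if preimages of null sets are null.

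\begin{lemma}[{\cite[Theorems 2 and 6]{musat}}]\label{lem:unstable}
Suppose that $DG$ is invertible almost everywhere. Then $G$ is non-singular, and the stable set of $\{\theta\in\Crit(L):\lambda_1(\theta)<0\text{ or }S(\theta)>2/\eta\}$ is null.
\end{lemma}

The next lemma is the argument of \cite{absil}, with constants that are uniform over trajectories.

\begin{lemma}[Trapped trajectories have finite length]\label{lem:length}
Let $\theta^*$ be a critical point with $S(\theta^*)<2/\eta$, and let $U$ be a sufficiently small closed ball around it. There is $\alpha>0$ such that every trajectory that stays in $U$ satisfies
\[
\sum_{s\ge t}g_s\le C(1+t)^{-\alpha}\qquad(t\ge0).
\]
In particular it converges, and $\sum_{s\ge1}g_s\log s<\infty$. If $\theta^*\in M$, every trajectory that starts close enough to $\theta^*$ stays in $U$.
\end{lemma}
\begin{proof}
Put $e_t=L(\theta_t)-L(\theta^*)$. While the trajectory is in $U$, Taylor's formula gives $e_t-e_{t+1}\ge cg_t^2$. The \L ojasiewicz inequality gives $|e_t|^\beta\le Cg_t$ for some $\beta\in(\frac12,1)$. For a trajectory that stays in $U$ we get $g_t\to0$, and hence $e_t\downarrow0$. The inequality $e_t-e_{t+1}\ge ce_t^{2\beta}$ then yields $e_t\le C(1+t)^{-1/(2\beta-1)}$. By concavity, $e_t^{1-\beta}-e_{t+1}^{1-\beta}\ge cg_t$, and summing gives the tail bound. The weighted sum is finite by summing over dyadic blocks.

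If $\theta^*\in M$, then $e_t\ge0$ always, so the length travelled before leaving $U$ is at most $Ce_0^{1-\beta}$. Since $G$ is continuous and fixes $\theta^*$, a trajectory that starts close enough cannot leave.
\end{proof}

\subsection{Loss Landscape of Linear Networks}
The parameters are $\theta=(W_h,\dots,W_1)\in\R^d$, with $W_j\in\R^{d_j\times d_{j-1}}$. Put $W_{i:j}=W_i\cdots W_j$, an empty product being the identity. Write $W=W_{h:1}$, $W_{>j}=W_{h:j+1}$ and $W_{<j}=W_{j-1:1}$, and let $r=\min\{d_0,\dots,d_h\}$. For data matrices $X,Y$ the loss is
\[
L(\theta)=\tfrac12\norm{Y-WX}^2=\tfrac12\norm{W\Sigma^{1/2}-Q}^2+\text{const},
\qquad \Sigma=XX^T,\quad Q=YX^T\Sigma^{-1/2}.
\]
Omitting the factor $\frac12$, as in \cite{cg,fang}, halves all step-size thresholds.

\medskip\noindent\textbf{Standing assumption.} We have $h\ge3$, $\Sigma$ is invertible, and $Q$ has full rank $p=\min\{d_0,d_h\}$, with singular values $\sigma_1\ge\dots\ge\sigma_p>0$.
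\medskip

These rank conditions are also used in \cite{cg}. The widths are arbitrary. We leave out $h=2$ because there are no non-strict saddles in that case \cite{bah}.

Let $R=(W\Sigma^{1/2}-Q)\Sigma^{1/2}$ and $J\xi=\sum_jW_{>j}\xi_jW_{<j}$. Differentiating gives
\begin{align}
\nabla_{W_j}L&=W_{>j}^TRW_{<j}^T,\label{eq:grad}\\
H[\xi]&=\norm{(J\xi)\Sigma^{1/2}}^2+2\sum_{i>j}\tr\big(W_{<j}R^TW_{>i}\,\xi_i\,W_{i-1:j+1}\,\xi_j\big).\label{eq:hess}
\end{align}
In particular,
\begin{equation}\label{eq:WR}
W^TR=W_1^T\,\nabla_{W_1}L,\qquad RW^T=(\nabla_{W_h}L)\,W_h^T .
\end{equation}
Since $H(0)=0$, the polynomial $\det(I-\eta H)$ equals one at the origin, so it is non-zero almost everywhere. Thus Lemma~\ref{lem:unstable} applies for every $\eta$.

\begin{definition}[The two thresholds]
Let $S_{\min}=\inf_MS$, and put
\[
\eta_E=2/S_{\min},\qquad \eta_C=\sup\{\eta>0: W^s(\Crit(L))\text{ is not null}\}.
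\]
\end{definition}
By Lemmas~\ref{lem:unstable} and~\ref{lem:length}, $W^s(M)$ is null for $\eta>\eta_E$ and contains an open set for $\eta<\eta_E$. This is the sharp form \cite{fang} of the theorem of \cite{cg}. It gives $\eta_C\ge\eta_E$, but no upper bound on $\eta_C$.

\section{Main Results: Linear Networks}
We first describe the second-order critical points and show that those with $W\ne0$ are nearly as sharp as the flattest global minima. We then study the Hessian near non-strict saddles and prove the avoidance theorem. The last subsection combines these results.

\subsection{Geometry of the second-order critical points}
Let $\theta^*$ be a critical point, and let $W^*,R^*$ be the values of $W,R$ there. Let $k=\rank W^*$, and let $N$ be the Moore--Penrose inverse of $W^*$. Define a space of matrices and a quadratic form by
\[
\mathcal T=\{AW^*+W^*B: A\in\R^{d_h\times d_h},\,B\in\R^{d_0\times d_0}\},\qquad
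q(Z)=\norm{Z\Sigma^{1/2}}^2+2\ip{R^*}{ZNZ}.
\]
By \eqref{eq:WR}, $W^{*T}R^*=0$ and $R^*W^{*T}=0$. Hence
\begin{equation}\label{eq:q}
q(Z)=\norm{Z\Sigma^{1/2}}^2+2\ip{R^*}{AW^*B}\qquad\text{for }Z=AW^*+W^*B .
\end{equation}

\begin{proposition}[Second-order points truncate $Q$; cf.\ \cite{bah,achour}]\label{prop:structure}
Let $\theta^*$ be second-order. There is a singular value decomposition $Q=\sum_{a\le p}\sigma_au_av_a^T$ with $W^*\Sigma^{1/2}=\sum_{a\le k}\sigma_au_av_a^T$. If $\theta^*\notin M$, then $k<r$. If $k=0$ or the $\sigma_a$ are distinct, then $q$ is positive definite on $\mathcal T$.
\end{proposition}
\begin{proof}
By \eqref{eq:WR}, the matrices $W^*\Sigma^{1/2}$ and $Q-W^*\Sigma^{1/2}$ have orthogonal column spaces and orthogonal row spaces. Their singular value decompositions therefore combine to one of $Q$, in which $W^*\Sigma^{1/2}$ is the sum over a set $\mathcal I$ of $k$ indices.

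Complete $(u_a)$ and $(v_b)$ to orthonormal bases, and put $z_{ab}=u_a^TZ\Sigma^{1/2}v_b$. Then $Z\in\mathcal T$ if and only if $z_{ab}=0$ whenever $a,b\notin\mathcal I$. In these coordinates \eqref{eq:q} reads
\[
q(Z)=\sum_{a,b}z_{ab}^2-2\sum_{a\in\mathcal I}\ \sum_{b\le p,\ b\notin\mathcal I}\frac{\sigma_b}{\sigma_a}z_{ab}z_{ba}.
\]
By \eqref{eq:hess} and \eqref{eq:q}, $q(Z)=H[(AW_h,0,\dots,0,W_1B)]\ge0$. So $\sigma_b\le\sigma_a$ in every term of the second sum, and we may take $\mathcal I=\{1,\dots,k\}$. If these inequalities are strict, $q$ is positive definite on $\mathcal T$. If $k=r$, then $\theta^*\in M$ by the Eckart--Young theorem.
\end{proof}

\subsection{Sharpness of the second-order critical points}
Put
\[
\bar S=h\,\norm{\Sigma}_2^{1/h}\sigma_1^{2-2/h},\qquad \kappa_h=\frac{h}{(h-1)^{1-1/h}} .
\]
The number $\log\kappa_h$ is the binary entropy of $1/h$. Thus $\kappa_h$ decreases to one, and $\kappa_3<1.89$. Call the data \emph{aligned} if every right singular vector of $Q$ for $\sigma_1$ is a top eigenvector of $\Sigma$. Whitened data, for which $\Sigma$ is a multiple of $I$, are aligned.

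\begin{proposition}[Non-zero predictors are sharp]\label{prop:sharp}
We have $S_{\min}\le\bar S$. Every second-order critical point with $W\neq0$ has $S\ge\bar S/\kappa_h$. For aligned data it has $S\ge\bar S$.
\end{proposition}
\begin{proof}
Let the columns of $U_r$ be $r$ leading left singular vectors of $Q$, and define $\rho>0$ by $\rho^{2h}=\sigma_1^2/\norm{\Sigma}_2$. After padding with zeros, the matrices
\[
W_h=\rho U_r,\qquad W_j=\rho I_r\quad(1<j<h),\qquad W_1=\rho^{1-h}U_r^TQ\Sigma^{-1/2}
\]
form a global minimum. There the $j$-th diagonal block of $H$ has norm $\norm{W_{>j}}_2^2\norm{W_{<j}\Sigma^{1/2}}_2^2=\bar S/h$. Since $H\succeq0$, the triangle inequality gives
\[
H[\xi]^{1/2}\le(\bar S/h)^{1/2}\sum_j\norm{\xi_j}\le\bar S^{1/2}\norm\xi .
\]

Now take any critical point and a unit vector $v$ with $W\Sigma^{1/2}v\ne0$. Put
\[
x_j=W_{j:1}\Sigma^{1/2}v,\qquad \xi_j=\frac{x_jx_{j-1}^T}{\norm{x_j}^2},\qquad
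s=\norm\xi^2=\sum_{j=1}^h\frac{\norm{x_{j-1}}^2}{\norm{x_j}^2}.
\]
We have $R^TW_{>i}x_i=R^TWx_0=0$, so the sum in \eqref{eq:hess} vanishes. Also $(J\xi)x_0=sx_h$, so $H[\xi]\ge s^2\norm{x_h}^2$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
S\ge s\norm{x_h}^2\ge h\,\norm{\Sigma^{1/2}v}^{2/h}\,\norm{W\Sigma^{1/2}v}^{2-2/h}.
\end{equation}

Suppose that the point is second-order and $W\ne0$, and let $v_1$ be as in Proposition~\ref{prop:structure}. For any unit top eigenvector $e$ of $\Sigma$, \eqref{eq:amgm} implies
\[
S\ge\bar S\,|\ip ve|^{2/h}\,|\ip v{v_1}|^{2-2/h}.
\]
For aligned data take $v=e=v_1$. In general, choose the sign of $e$ so that its angle with $v_1$ is at most $\pi/2$. The arc from $v_1$ to $e$ then contains a point $v$ with $\ip ve^2\ge1/h$ and $\ip v{v_1}^2\ge1-1/h$. This gives $S\ge\bar S/\kappa_h$.
\end{proof}

A large step therefore makes every critical point linearly unstable, except for the non-strict saddles with $W=0$.

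\subsection{Behavior of the Hessian near non-strict saddles}
\begin{definition}[Almost harmonic points]
Let $\theta^*$ be a second-order critical point of an analytic loss, and let $m=\dim\ker H(\theta^*)$. We call $\theta^*$ \emph{almost harmonic} if
\begin{equation}\label{eq:ah}
\lambda_1+\dots+\lambda_m\le C(\nu^2+g)
\end{equation}
on a neighborhood of $\theta^*$. We call it \emph{Morse--Bott} if it lies on an $m$-dimensional manifold of critical points.
\end{definition}
If $H(\theta^*)=0$, the left side of \eqref{eq:ah} is the Laplacian of $L$.

\begin{theorem}[Saddles that are almost harmonic]\label{thm:harmonic}
Let $\theta^*$ be a non-strict saddle of a linear network. Suppose that either
\begin{enumerate}
\item[(a)] $W^*=0$, or
\item[(b)] $h=3$ and the singular values of $Q$ are distinct.
\end{enumerate}
Then $\theta^*$ is almost harmonic and not Morse--Bott. In case (a), $H(\theta^*)=0$.
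\end{theorem}
The proof is a matrix computation and is given in the appendix. In case (a) the idea is as follows. The sum in \eqref{eq:hess} has zero diagonal blocks, so it has no trace. The first term of \eqref{eq:hess} carries the whole trace, but up to $O(g)$ it is bounded by the squared norm of that sum.

\subsection{Gradient descent avoids almost harmonic saddles}
In this subsection $L$ is any real analytic function. Fix an almost harmonic point $\theta^*$ with $S(\theta^*)<2/\eta$ and $m\ge1$. Let $\pi$ be the orthogonal projection onto $E=\ker H(\theta^*)$, and define the cone
\[
\mathcal C=\{w:\norm{w-\pi w}\le\norm{\pi w}\}.
\]
Every sufficiently small closed ball $U$ around $\theta^*$ has the following properties.
\begin{enumerate}
\item[(U1)] Lemma~\ref{lem:length} and \eqref{eq:ah} hold on $U$. Also $S<2/\eta$, $\nu\le1$, and $\eta|\lambda_i|\le\frac12$ for $i\le m$.
\item[(U2)] The spectral projection $\pi_\theta$ of $H(\theta)$ for $\lambda_1,\dots,\lambda_m$ is smooth on $U$, and $\norm{\pi_\theta-\pi}_2\le\frac1{10}$.
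\item[(U3)] Every average of matrices $DG(\theta)$ with $\theta\in U$ maps $\mathcal C\setminus\{0\}$ into itself.
\end{enumerate}
Property (U3) holds because $DG(\theta^*)$ is the identity on $E$ and a strict contraction of $E^\perp$.

Fix an affine $m$-plane $\mathcal P$ parallel to $E$. Let $\Lambda$ be the compact set of points of $\mathcal P$ whose whole trajectory lies in $U$. We write $|\cdot|$ for Lebesgue measure on $\mathcal P$ and on $E$, and put
\[
\Phi_t=\pi\circ G^t\colon\mathcal P\to E,\qquad a_t=\sum_{s<t}\nu_s^2 .
\]
The difference $G(x)-G(y)$ is the image of $x-y$ under the average of $DG$ on the segment $[x,y]$. So (U3) gives
\begin{equation}\label{eq:cone}
G^t(x)-G^t(y)\in\mathcal C\setminus\{0\}\qquad\text{for distinct }x,y\in\Lambda .
\end{equation}
In particular $\Phi_t$ is injective on $\Lambda$.

\begin{lemma}[The loss of volume is controlled by $a_t$]\label{lem:volume}
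If $U$ is small enough, there is a constant $C_1$ such that $|A|\le Ce^{C_1n}|\Phi_t(A)|$ for all $t,n\ge0$ and every Borel set $A\subset\Lambda$ on which $a_t\le n$.
\end{lemma}
\begin{proof}
For a linear map $D\colon E\to\R^d$ put $\vol D=\det(D^TD)^{1/2}$. If $\norm{Du}\ge b\norm{D'u}$ for all $u$, with $b\ge0$, then $\vol D\ge b^m\vol D'$.

Let $\theta_0\in\Lambda$, $D_t=DG^t(\theta_0)|_E$ and $j_t=\vol(\pi_{\theta_t}D_t)$. By (U3) the image of $D_t$ lies in $\mathcal C$. For $w\in\mathcal C$, both $\norm{\pi w}$ and $\norm{\pi_\theta w}$ are at least $\norm w/2$. Hence $j_0\ge2^{-m}$ and $|\det D\Phi_t(\theta_0)|\ge2^{-m}j_t$. Moreover, by (U2),
\[
\norm{\pi_{\theta_{t+1}}w}\ge(1-Cg_t)\norm{\pi_{\theta_t}w}\qquad(w\in\mathcal C),
\]
where $Cg_t\le\frac12$ if $U$ is small. Since $\pi_{\theta_t}$ commutes with $DG(\theta_t)$, we get
\[
j_{t+1}\ge(1-Cg_t)^m\,j_t\prod_{i\le m}\big(1-\eta\lambda_i(\theta_t)\big).
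\]
All eigenvalues are at least $-\nu$, so \eqref{eq:ah} gives $|\lambda_i|\le C(\nu+g)$ for $i\le m$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, and \eqref{eq:ah} again, we obtain
\[
\log j_{t+1}\ge\log j_t-C(\nu_t^2+g_t).
\]
Lemma~\ref{lem:length} bounds $\sum_tg_t$ uniformly. Thus $|\det D\Phi_t|\ge ce^{-C_1a_t}$ on $\Lambda$. As $\Phi_t$ is injective on $\Lambda$, the area formula finishes the proof.
\end{proof}

Let $C_H>0$ be a Lipschitz constant for $H$ on $U$, in the operator norm. It is also one for $\nu$. Put $\delta=1/(6dC_H)$.

\begin{lemma}[Few points linger near negative curvature]\label{lem:linger}
There is $c_1>0$ with the following property. Let $z\in U$ with $\nu(z)>0$, let $t,T\ge0$ be integers, and put
\[
A=\{x\in\Lambda:\norm{G^s(x)-z}\le\delta\nu(z)\text{ for }t\le s\le t+T\}.
\]
Then $|\Phi_t(A)|\le Ce^{-c_1\nu(z)T}$, with $C$ independent of $z$.
\end{lemma}
\begin{proof}
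Put $\gamma=\eta\nu(z)/d$. The symmetric matrix $DG(z)$ has its spectrum in $(-1,1+d\gamma]$, and $1+d\gamma$ is an eigenvalue. So at least one of the $d$ intervals $(b,b+\gamma)$ with $b=1,1+\gamma,\dots,1+(d-1)\gamma$ contains no eigenvalue. Fix such a $b$. Let $\pi_+$ be the spectral projection for the eigenvalues that are at least $b+\gamma$, and put
\[
\mathcal C_+=\{w:\norm{w-\pi_+w}\le2\norm{\pi_+w}\}.
\]
Let $D$ be an average of $DG$ over points of $U$ within $\delta\nu(z)$ of $z$. Then $\norm{D-DG(z)}_2\le\gamma/6$. For $w\in\mathcal C_+$ we have $\norm w\le3\norm{\pi_+w}$, and therefore
\[
\norm{\pi_+Dw}\ge(b+\gamma/2)\norm{\pi_+w},\qquad
\norm{Dw-\pi_+Dw}\le(2b+\gamma/2)\norm{\pi_+w}.
\]
Thus $D$ preserves $\mathcal C_+$ and multiplies $\norm{\pi_+w}$ by at least $1+\gamma/2$.

Let $e$ be a unit eigenvector of $H(z)$ for $\lambda_1$. Then $\pi_+e=e$, and $\norm{e-\pi e}\le\frac1{10}$ by (U2). Take $x,y\in A$ such that $\Phi_t(x)-\Phi_t(y)$ is parallel to $\pi e$, and put $w=G^t(x)-G^t(y)$. By \eqref{eq:cone},
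\[
\norm{\pi_+w}\ge|\ip we|\ge\big(\tfrac9{10}-\tfrac1{10}\big)\norm{\pi w}\ge\tfrac12\norm w .
\]
So $w\in\mathcal C_+$. Following both trajectories for $T$ more steps gives $(1+\gamma/2)^T\norm w\le2\operatorname{diam}U$. Hence every line in $E$ parallel to $\pi e$ meets $\Phi_t(A)$ in a set of diameter at most $Ce^{-\gamma T/4}$. Since $\Phi_t(A)\subset\pi(U)$, Fubini's theorem gives the claim with $c_1=\eta/(4d)$.
\end{proof}

The two lemmas control each other. Volume is lost when a trajectory lingers near negative curvature, and lingering is improbable unless much volume has been lost already. The finite length of the trajectory closes this loop.

\begin{lemma}[Negative curvature is square-summable]\label{lem:summable}
For almost every $\theta_0\in\Lambda$ we have $\sum_t\nu_t^2<\infty$.
\end{lemma}
\begin{proof}
Define the holding time
\[
T_t=\sup\{T\in\mathbb N_0:\norm{\theta_s-\theta_t}\le\delta\nu_t/4\text{ for }t\le s\le t+T\},
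\]
which may be infinite.

\emph{Step 1: holding times are short.} For a constant $C_2$ and integers $t\ge3$, $n\ge0$, put
\[
B_{t,n}=\{\theta_0\in\Lambda:\ \nu_t\ge1/t,\ \ n\le a_t<n+1,\ \ \nu_tT_t>C_2(n+\log t)\}.
\]
Cover $U$ by at most $Ct^d$ balls of radius $\delta/(4t)$ with centers in $U$. Let $\theta_0\in B_{t,n}$, and let $z$ be the center of a ball containing $\theta_t$. Then $\norm{\theta_t-z}\le\delta\nu_t/4$, so $\nu(z)\ge\nu_t/2$. For $t\le s\le t+T_t$ it follows that $\norm{\theta_s-z}\le\delta\nu_t/2\le\delta\nu(z)$. Thus $\theta_0$ belongs to the set of Lemma~\ref{lem:linger} with $T=\lceil C_2(n+\log t)/(2\nu(z))\rceil$. Summing over the centers and applying Lemma~\ref{lem:volume}, we get
\[
|B_{t,n}|\le C\,e^{C_1n}\,t^d\,e^{-c_1C_2(n+\log t)/2}.
\]
Choose $C_2$ with $c_1C_2/2\ge\max\{C_1+1,d+2\}$. Then $\sum_{t,n}|B_{t,n}|<\infty$. By the Borel--Cantelli lemma, for almost every $\theta_0\in\Lambda$ there is $t_0\ge3$ such that
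\begin{equation}\label{eq:hold}
\nu_tT_t\le C_2(a_t+\log t)\qquad\text{whenever }t\ge t_0\text{ and }\nu_t\ge1/t .
\end{equation}

\emph{Step 2: a Gronwall inequality in the arc length.} Fix such a trajectory. Starting from $t_0$, define $t_{i+1}=t_i+1$ if $\nu_{t_i}<1/t_i$, and $t_{i+1}=t_i+T_{t_i}+1$ otherwise. These times are finite by \eqref{eq:hold}. Put $\ell_i=\sum_{t_i\le s<t_{i+1}}g_s$.

In the first case $a_{t_{i+1}}-a_{t_i}\le t_i^{-2}$. In the second case $\nu_s\le2\nu_{t_i}$ for $t_i\le s<t_{i+1}$. Also, by the definition of the holding time,
\[
\delta\nu_{t_i}/4<\norm{\theta_{t_{i+1}}-\theta_{t_i}}\le\eta\ell_i .
\]
Together with \eqref{eq:hold} and $\nu\le1$, this gives
\[
a_{t_{i+1}}-a_{t_i}\le4\nu_{t_i}\big(\nu_{t_i}T_{t_i}+\nu_{t_i}\big)\le C\ell_i(a_{t_i}+\log t_i).
\]
In both cases,
\[
a_{t_{i+1}}\le(1+C\ell_i)\,a_{t_i}+C\ell_i\log t_i+t_i^{-2}.
\]
By Lemma~\ref{lem:length}, $\sum_i\ell_i\le\sum_i\ell_i\log t_i\le\sum_{s\ge1}g_s\log s<\infty$. Hence the sequence $(a_{t_i})$ is bounded.
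\end{proof}

\begin{theorem}[Almost harmonic saddles are avoided]\label{thm:avoid}
Let $L$ be real analytic and let $G$ be non-singular. Let $\mathcal A$ be the set of almost harmonic points that are not Morse--Bott and satisfy $S<2/\eta$. Then $W^s(\mathcal A)$ is null.
\end{theorem}
\begin{proof}
Let $\theta^*\in\mathcal A$. Since it is not Morse--Bott, $m\ge1$. We use the notation above.

Write nearby points as $\theta^*+x+y$ with $x\in E$ and $y\in E^\perp$. By the analytic implicit function theorem, the equation $(I-\pi)\nabla L=0$ defines an analytic graph $y=\psi(x)$ over a ball in $E$. This graph contains all nearby critical points. The analytic map $x\mapsto\nabla L(\theta^*+x+\psi(x))$ is not identically zero, because $\theta^*$ is not Morse--Bott. Its zero set is therefore null. So, for small $U$, the compact set $\mathcal Z=\pi(\Crit(L)\cap U)$ is null in $E$.

By Lemma~\ref{lem:length}, $\Phi_t(\Lambda)$ lies within distance $C(1+t)^{-\alpha}$ of $\mathcal Z$. Hence $|\Phi_t(\Lambda)|\to0$. For every $n$, Lemma~\ref{lem:volume} gives
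\[
\big|\{\theta_0\in\Lambda:\sup\nolimits_sa_s\le n\}\big|\le Ce^{C_1n}|\Phi_t(\Lambda)|\longrightarrow0\qquad(t\to\infty).
\]
By Lemma~\ref{lem:summable}, these sets cover $\Lambda$ up to a null set. So $|\Lambda|=0$. The plane $\mathcal P$ was arbitrary, and Fubini's theorem shows that the compact set $\Lambda_U$ of all points whose trajectory stays in $U$ is null in $\R^d$.

The interiors of countably many such balls $U_i$ cover $\mathcal A$. A trajectory that converges to a point of $\mathcal A$ eventually stays in one of them. Thus $W^s(\mathcal A)\subset\bigcup_{i,t}G^{-t}(\Lambda_{U_i})$, which is null because $G$ is non-singular.
\end{proof}

\subsection{Dynamics of gradient descent}
We return to linear networks under the standing assumption.

\begin{theorem}[Possible limits]\label{thm:limits}
Let $\eta>0$. For almost every initialization, if the iterates converge to a point $\theta^*$, then:
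\begin{enumerate}
\item[(i)] $\theta^*$ is second-order, $S(\theta^*)\le2/\eta$, and $W^*\ne0$;
\item[(ii)] if $r=1$, then $\theta^*\in M$;
\item[(iii)] if $h=3$ and the singular values of $Q$ are distinct, then $\theta^*\in M$ or $S(\theta^*)=2/\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unstable}, $G$ is non-singular and we may assume that $\theta^*$ is second-order with $S(\theta^*)\le2/\eta$. Global minima have $W\neq0$, since $Q\ne0$. So a second-order point with $W=0$ is a non-strict saddle. By Theorem~\ref{thm:harmonic}(a) it has $S=0$ and lies in the set $\mathcal A$ of Theorem~\ref{thm:avoid}. This proves (i).

If $r=1$, then (i) gives $\rank W^*=r$, and Proposition~\ref{prop:structure} gives (ii). Under the hypotheses of (iii), Theorem~\ref{thm:harmonic}(b) puts every non-strict saddle with $S<2/\eta$ in $\mathcal A$.
\end{proof}

\begin{theorem}[Measure of $W^s(\Crit(L))$]\label{thm:main}
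For every depth $h\ge3$ and all widths, the set of initializations from which gradient descent converges is null whenever
\begin{equation}\label{eq:explicit}
\eta>\frac{2}{(h-1)^{1-1/h}\,\norm\Sigma_2^{1/h}\,\sigma_1^{2-2/h}} .
\end{equation}
Moreover,
\[
\eta_E\le\eta_C\le\kappa_h\eta_E .
\]
If $r=1$, then $\eta_C=\eta_E$. If the data are aligned, in particular if they are whitened, then $\eta_C=\eta_E=2/\bar S$.
\end{theorem}
\begin{proof}
Suppose that $W^s(\Crit(L))$ is not null. Then there is a point $\theta^*$ with the properties listed in Theorem~\ref{thm:limits}. Proposition~\ref{prop:sharp} gives
\[
2/\eta\ge S(\theta^*)\ge\bar S/\kappa_h\ge S_{\min}/\kappa_h .
\]
So \eqref{eq:explicit} fails, and $\eta\le\kappa_h\eta_E$. If $r=1$, then $\theta^*\in M$, so $2/\eta\ge S_{\min}$. For aligned data, Proposition~\ref{prop:sharp} gives $2/\eta\ge\bar S$. Applied to the global minima, it also gives $S_{\min}=\bar S$. The inequality $\eta_C\ge\eta_E$ follows from Lemma~\ref{lem:length}.
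\end{proof}

For small steps we use \cite[Theorem 2.4 and its proof]{nrt}. It gives, for each bounded set $\mathcal B\subset\R^d$, a number $\eta_0>0$ and a compact set $\mathcal K$ such that, for every constant step $\eta\le\eta_0$, all trajectories starting in $\mathcal B$ stay in $\mathcal K$ and converge.

\begin{corollary}[Global convergence for small steps]\label{cor:small}
Suppose that $r=1$, or that $h=3$ and the singular values of $Q$ are distinct. Let $\mathcal B$ be bounded. For every sufficiently small $\eta>0$, gradient descent converges to a global minimum from almost every point of $\mathcal B$.
\end{corollary}
\begin{proof}
Take $\eta\le\eta_0$ with $S<2/\eta$ on $\mathcal K$, and apply Theorem~\ref{thm:limits}.
\end{proof}

\section{Extension: Complex Networks}
Now let the weights and data be complex, with conjugate transposes in the definitions of $\Sigma$ and $Q$. Gradient descent acts on the real and imaginary parts of the weights. We keep the standing assumption. In this setting no restriction on depth or width is needed.

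\begin{theorem}[Complex networks avoid saddles]\label{thm:complex}
Suppose that the singular values of $Q$ are distinct. For every $\eta>0$, the stable set of $\{\theta\in\Crit(L)\setminus M:S(\theta)\ne2/\eta\}$ is null. For every bounded set $\mathcal B$ and every sufficiently small $\eta>0$, gradient descent converges to a global minimum from almost every point of $\mathcal B$.
\end{theorem}
\begin{proof}
Read transposes as conjugate transposes, and take real parts of the matrix traces and inner products. Formulas \eqref{eq:grad}--\eqref{eq:q} are unchanged, and Lemma~\ref{lem:unstable} still applies because $H(0)=0$. The proof of Proposition~\ref{prop:structure} holds with $|z_{ab}|^2$ and $\operatorname{Re}(z_{ab}z_{ba})$ in the formula for $q$. Steps~1--7 of the appendix hold as written, with dimensions of subspaces and traces of quadratic forms taken over $\R$.

It remains to bound $\tr(K|_V)$ in \eqref{eq:reduce}. The space $V$ is the kernel of a complex linear map, so multiplication by $\mathrm i$ is an isometry of $V$. The form $K$ is the real part of a complex quadratic form, so $K[\mathrm i\xi]=-K[\xi]$. Hence $\tr(K|_V)=0$. Every non-strict saddle is therefore almost harmonic and not Morse--Bott. Lemma~\ref{lem:unstable} and Theorem~\ref{thm:avoid} give the first claim.

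The substitution $A+\mathrm iB\mapsto\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$ respects products and turns conjugate transposes into transposes. By \eqref{eq:grad}, it maps complex trajectories to trajectories of a real network. So the result quoted from \cite{nrt} applies, and the second claim follows as in Corollary~\ref{cor:small}.
\end{proof}

\section{Discussion}
For large steps, gradient descent on a deep linear network with full-rank data almost never has a limit. The threshold is exact for aligned data and for $r=1$, and it is determined up to the factor $\kappa_h$ in all other cases. Three questions are left open.

\paragraph{Is $\eta_C=\eta_E$ for all real networks?}
In the range $\eta_E<\eta\le\kappa_h\eta_E$ one has to exclude non-strict saddles with $W\ne0$. These are also what remains of the conjecture of \cite{nrt} for constant steps and full-rank data. For $h\ge4$, the form $K$ in the appendix couples two inner layers, and our reflection argument does not cancel the trace of those terms.

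\paragraph{What happens when the sharpness equals $2/\eta$?}
Then $DG$ has the eigenvalue $-1$, and we have neither Lemma~\ref{lem:length} nor the invariant cone. By Theorem~\ref{thm:limits}(iii), saddles of this kind are the only obstacle to $\eta_C=\eta_E$ for three layers and distinct singular values. We also make no claim about convergence to global minima at $\eta=\eta_E$; see \cite{macdonald} for the dynamics near flat minima.

\paragraph{Is full rank needed?}
We use the rank of $Q$ to control the first term of \eqref{eq:hess} by the second. If $Q$ is rank-deficient, the residual does not see some input and output directions, and our proof of \eqref{eq:ah} does not apply.

\appendix
\section{Proof that the saddles are almost harmonic}
We prove Theorem~\ref{thm:harmonic}. The first subsection reduces \eqref{eq:ah} to a bound on one trace, at any depth. The second proves that bound.

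\subsection{A normal form for the Hessian}
Let $\theta^*$ be a non-strict saddle, and suppose that $k=0$ or that the $\sigma_a$ are distinct. By Proposition~\ref{prop:structure}, $k<r$, $\rank R^*=p-k$, and $q$ is positive definite on $\mathcal T$.

Define the orthogonal projections $P=I-W^*N$ and $P'=I-NW^*$. Then $\mathcal T=\{Z:PZP'=0\}$, and $\Pi Z=Z-PZP'$ is the orthogonal projection onto $\mathcal T$. We have $R^*=PR^*P'$. Comparing ranks, we find:
\begin{equation}\label{eq:full}
\operatorname{im}R^*=\operatorname{im}P\ \text{ if }d_h\le d_0,\qquad
\operatorname{im}R^{*T}=\operatorname{im}P'\ \text{ if }d_0\le d_h .
\end{equation}
When $k=0$, we have $N=0$ and $\mathcal T=\{0\}$, and $P,P'$ are identities. Below, $\theta$ ranges over a small neighborhood of $\theta^*$, and unstarred quantities that depend on the weights are evaluated at $\theta$.

\paragraph{Step 1: $W-W^*=O(g)$.}
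The map $\Psi(W)=(W^TR,RW^T)$ vanishes at $W^*$, and $\Psi(W)=O(g)$ by \eqref{eq:WR}. So it suffices to show that $D\Psi(W^*)$ is injective. An element $Z$ of its kernel satisfies
\[
Z^TR^*+W^{*T}Z\Sigma=0,\qquad R^*Z^T+Z\Sigma W^{*T}=0 .
\]
Multiply the first equation by $P'$ on the left and the second by $P$ on the right. This gives $P'Z^TR^*=0$ and $R^*Z^TP=0$, so $PZP'=0$ by \eqref{eq:full}. Write $Z=AW^*+W^*B$. Pair the first equation with $B$ and the second with $A$, and add. By \eqref{eq:q} the result is $q(Z)=0$, so $Z=0$.

It follows that $R=R^*+O(g)$. By \eqref{eq:grad},
\begin{equation}\label{eq:small}
W_{<j}R^{*T}W_{>i}=\big(W_{<j}R^{*T}W_{>j}\big)W_{j:i+1}=O(g)\qquad(i\le j).
\end{equation}

\paragraph{Step 2: splitting the Hessian.}
For $i>j$ put
\[
F_{ij}=W_{<j}R^{*T}W_{>i},\qquad F'_{ij}=W_{i-1:j+1}-W_{<i}NW_{>j},\qquad
K_{ij}[\xi]=2\tr(F_{ij}\,\xi_i\,F'_{ij}\,\xi_j),
\]
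and let $K=\sum_{i>j}K_{ij}$. We have
\[
\ip{R^*}{(J\xi)N(J\xi)}=\sum_{i,j}\tr\big(W_{<j}R^{*T}W_{>i}\,\xi_i\,W_{<i}NW_{>j}\,\xi_j\big).
\]
The terms with $i\le j$ are $O(g\norm\xi^2)$ by \eqref{eq:small}. So \eqref{eq:hess} becomes
\begin{equation}\label{eq:split}
H[\xi]=q(J\xi)+K[\xi]+O(g\norm\xi^2).
\end{equation}
The form $K$ has zero diagonal blocks, so $\tr K=0$. Testing it on rank-one matrices in layers $i$ and $j$ gives
\begin{equation}\label{eq:blocks}
\norm{F_{ij}}_2\norm{F'_{ij}}_2=\norm{K_{ij}}_2\le\norm K_2 .
\end{equation}

\paragraph{Step 3: $K$ controls the part of $J$ outside $\mathcal T$.}
Suppose that $d_h\le d_0$. By \eqref{eq:full} and \eqref{eq:small}, $PW_{>1}=O(g)$, and $\norm{PW_{>i}}\le C\norm{F_{i1}}$ for $i>1$. Since $WP'=O(g)$, we also have $W_{<i}P'=F'_{i1}W_1P'+O(g)$. Therefore
\begin{equation}\label{eq:PJP}
\norm{P(J\xi)P'}\le C\Big(\max_{i>1}\norm{K_{i1}}_2+g\Big)\norm\xi\le C(\norm K_2+g)\norm\xi .
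\end{equation}
If $d_0\le d_h$, then in the same way $W_{<h}P'=O(g)$. For $j<h$ we have $\norm{W_{<j}P'}\le C\norm{F_{hj}}$ and $PW_{>j}=PW_hF'_{hj}+O(g)$. So \eqref{eq:PJP} holds with the blocks $K_{hj}$ in place of $K_{i1}$.

\paragraph{Step 4: removing the part of $J$ inside $\mathcal T$.}
For $Z\in\mathcal T$ put $\zeta(Z)=(ZNW_h,0,\dots,0,W_1NZP')$. By Step~1,
\[
J\zeta(Z)=ZNW+WNZP'=Z+O(g\norm Z).
\]
Since $N-NWN=O(g)$, both
\[
\zeta_hF'_{hj}=Z(N-NWN)W_{>j}\qquad\text{and}\qquad F'_{i1}\zeta_1=W_{<i}(N-NWN)ZP'
\]
are $O(g\norm Z)$. Put $\hat\xi=\xi-\zeta(\Pi J\xi)$. Then $K[\hat\xi]=K[\xi]+O(g\norm\xi^2)$ and $J\hat\xi=P(J\xi)P'+O(g\norm\xi)$. Using \eqref{eq:split} and $P'N=0$, we obtain
\begin{equation}\label{eq:hat}
H[\hat\xi]=K[\xi]+\norm{P(J\xi)P'\Sigma^{1/2}}^2+O(g\norm\xi^2).
\end{equation}

\paragraph{Step 5: $K$ vanishes at $\theta^*$.}
At $\theta^*$ the error terms vanish, and the right side of \eqref{eq:hat} is a positive semidefinite form. Suppose that $d_h\le d_0$, and let $\xi$ be supported on layer $1$. Then $K[\xi]=0$, and $PJ\xi=0$ by Step~3. So $\xi$ lies in the kernel of that form and of its second summand, hence in the kernel of $K$. This means that all $K_{i1}$ vanish. If $d_0\le d_h$, layer $h$ gives $K_{hj}=0$ in the same way.

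In both cases Step~3 gives $P(J\xi)P'=0$ for all $\xi$. So $K\succeq0$, and $\tr K=0$ forces $K=0$. By Step~4, the image of $J$ at $\theta^*$ is exactly $\mathcal T$. Now \eqref{eq:split} gives
\[
\ker H(\theta^*)=\ker J(\theta^*),\qquad m=d-\dim\mathcal T .
\]
In particular $H(\theta^*)=0$ if $k=0$.

\paragraph{Step 6: $\theta^*$ is not Morse--Bott.}
Suppose that $\theta^*$ lies on an $m$-dimensional manifold $\mathcal N$ of critical points. Its tangent space at $\theta^*$ is contained in $\ker H(\theta^*)$, so it equals $\ker J(\theta^*)$. By Step~1, $W=W^*$ on $\mathcal N$ near $\theta^*$. Consider the map
\[
(\theta,A,B)\longmapsto\big((I+A)W_h,W_{h-1},\dots,W_2,W_1(I+B)\big),\qquad\theta\in\mathcal N .
\]
The image of its derivative at $(\theta^*,0,0)$ contains $\ker J(\theta^*)$ and is mapped by $J(\theta^*)$ onto $\mathcal T$. So the map is a submersion there, and $\rank W\le k<r$ on an open subset of $\R^d$. This is impossible, because some $r\times r$ minor of $W$ is a non-zero polynomial in $\theta$.

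\paragraph{Step 7: reduction to a trace.}
Since $\tr K=0$, there is a unit vector $\xi$ with $K[\xi]\le-\norm K_2/d$. By \eqref{eq:hat} and \eqref{eq:PJP},
\[
-C\nu\le H[\hat\xi]\le-\norm K_2/d+C\norm K_2^2+Cg .
\]
By Step~5, $\norm K_2$ is small near $\theta^*$. Hence
\begin{equation}\label{eq:Knu}
\norm K_2\le C(\nu+g).
\end{equation}
The map $\Pi J$ is onto $\mathcal T$ near $\theta^*$. So $V(\theta)=\ker\Pi J$ has dimension $m$ and depends smoothly on $\theta$. For $\xi\in V$ we have $J\xi=P(J\xi)P'$. By Ky Fan's minimum principle, $\lambda_1+\dots+\lambda_m$ is at most the trace of $H$ on any $m$-dimensional subspace. Combining this with \eqref{eq:split}, \eqref{eq:PJP} and \eqref{eq:Knu} gives
\begin{equation}\label{eq:reduce}
\lambda_1+\dots+\lambda_m\le\tr(K|_V)+C(\nu^2+g).
\end{equation}

\subsection{The trace of $K$ on $V$}
In case (a), $V=\R^d$ and $\tr(K|_V)=0$. So \eqref{eq:reduce} is \eqref{eq:ah}.

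In case (b), $h=3$. Each of $F'_{21}$ and $F'_{32}$ is an identity matrix of size at least $r$, minus a matrix of rank at most $k<r$. Both therefore have operator norm at least one. By \eqref{eq:blocks}, the matrices $F_{21}=R^{*T}W_3$ and $F_{32}=W_1R^{*T}$ have operator norm at most $\norm K_2$.

Let $\Gamma$ and $\Gamma'$ be the orthogonal projections onto $\operatorname{im}R^*$ and $\operatorname{im}R^{*T}$. The point
\[
\theta'=\big((I-\Gamma)W_3,\ W_2,\ W_1(I-\Gamma')\big)
\]
then satisfies $\norm{\theta'-\theta}\le C\norm K_2$. Define two orthogonal reflections of $\R^d$ by
\[
\rho_3\xi=\big((I-2\Gamma)\xi_3,\xi_2,\xi_1\big),\qquad \rho_1\xi=\big(\xi_3,\xi_2,\xi_1(I-2\Gamma')\big).
\]
At $\theta'$ we have $J\rho_3\xi=(I-2\Gamma)J\xi$ and $J\rho_1\xi=(J\xi)(I-2\Gamma')$. Since $\Gamma$ commutes with $P$ and $\Gamma'$ commutes with $P'$, both reflections preserve $V(\theta')$.

Keep the forms $K_{ij}$ evaluated at $\theta$. The forms $K_{31}$ and $K_{32}$ depend on $\xi_3$ only through $R^{*T}\xi_3$, so they change sign under $\rho_3$. The form $K_{21}$ depends on $\xi_1$ only through $\xi_1R^{*T}$, so it changes sign under $\rho_1$. Each of the three therefore has zero trace on $V(\theta')$. By the smoothness of $V$ and by \eqref{eq:Knu},
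\[
\big|\tr(K|_{V(\theta)})\big|\le C\norm K_2\norm{\theta-\theta'}\le C\norm K_2^2\le C(\nu^2+g).
\]
Together with \eqref{eq:reduce}, this proves \eqref{eq:ah}. The remaining claims of Theorem~\ref{thm:harmonic} were shown in Steps~5 and~6. \qed

\end{document}
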